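# THE GAIN FROM A LOCATION SHIFT IN KERNEL DENSITY ESTIMATION UNDER ABSOLUTE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_{n,h}$ be a kernel estimator, with window width $h$, of a density $f$ on the line. The kernel is a bounded symmetric unimodal density with a finite third moment. We ask how far a location shift $a$ can reduce the integrated absolute error

$$\mathrm{IAE}_n(a,h)=\int_{-\infty}^{\infty}|f_{n,h}(x)-f(x-a)|\,dx .$$

The reduction is measured by the expected ratio of the best shifted error to the best unshifted error. If $h$ is optimized before $a$, this ratio is bounded away from $0$ for large $n$, uniformly in $f$. If they are optimized together, its infimum over all densities has the exact order $(\log n)^{-1/5}$. For each $\beta<1$, a fixed compactly supported $\beta$-Hölder density attains this order along a subsequence. No compactly supported density of bounded variation does so, and for no fixed density does the ratio converge to $0$. A choice of $(a,h)$ from the sample attains the best mean error up to a constant factor.

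## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a distribution $F$ with density $f$, and put

$$f_{n,h}(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(y)=\frac1hK\Big(\frac yh\Big).$$

Throughout, $K$ is a bounded even probability density, nonincreasing on $[0,\infty)$, with $\int|y|^3K(y)dy<\infty$. Since $h$ is free, we take its variance to be $1$.

Takeuchi [11] studied the shift $a_n$ that minimizes the integrated squared error $\mathrm{ISE}_n(a,h)$ between $f_{n,h}$ and $f(\cdot-a)$. He introduced a relative efficiency in which the window width is optimized first, and he also proposed selecting the shift and the window width together. Under his conditions $a_n=O_p(n^{-1/2})$, so the squared error falls by only $O_p(n^{-1})$. Moreover, for $f\in L^2$,

$$E\,\mathrm{ISE}_n(a,h)-E\,\mathrm{ISE}_n(0,h)=\frac1\pi\int(1-\cos at)\,\varphi_K(ht)\,|\varphi_f(t)|^2dt,$$

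where $\varphi$ denotes a characteristic function. With the normal kernel, therefore, a nonrandom shift never reduces the mean squared error. It is natural to ask whether a shift is equally powerless in total variation distance, where every density can be admitted.

Let $h_n^*$ be the smallest minimizer of $\mathrm{IAE}_n(0,\cdot)$, and define, with $0/0=1$,

$$e_n^*(f)=E\left[\frac{\inf_a\mathrm{IAE}_n(a,h_n^*)}{\mathrm{IAE}_n(0,h_n^*)}\right],\qquad e_n(f)=E\left[\frac{\inf_{a,h}\mathrm{IAE}_n(a,h)}{\mathrm{IAE}_n(0,h_n^*)}\right].\tag{1.1}$$

The first is the efficiency (4.1) of [11] with absolute error in place of squared error. The second corresponds to the joint selection proposed there. Our question is how small they can be.

The absolute error of the unshifted estimator is treated in Devroye and Györfi [3] and Hall and Wand [8]. Devroye and Penrod [6] proved a lower bound of order $n^{-2/5}$, and Devroye [1] gave lower bounds for kernels that vary with $n$. Devroye and Lugosi [4] showed how to compete with the best window width. We know of no earlier comparison of the best shifted and unshifted absolute errors at an arbitrary density.

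In Section 2 we prove, for large $n$ and all $f$, that $e_n^*(f)\ge c$ and $e_n(f)\ge c(\log n)^{-1/5}$. We also prove that $\limsup_n e_n(f)\ge c$ for each $f$. In Section 3 we show that the order $(\log n)^{-1/5}$ is attained, so a shift can beat the best window width by an unbounded factor. In Section 4 we realize this gain, up to a constant, without knowing $f$. The constants are not evaluated.

## 2. Lower Bounds for the Relative Efficiencies $e_n^*(f)$ and $e_n(f)$

We write $\|\cdot\|$ for the $L^1(\mathbf R)$ norm. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. Let $Y$ have density $K$, and set

$$T_{a,h}u(x)=Eu(x+a+hY),\qquad b(a,h)=\|f-T_{a,h}f\|,\qquad B(h)=b(0,h).$$

Thus $b(a,h)$ is the integrated bias of $f_{n,h}(\cdot+a)$. Put

$$M_n(a,h)=E\,\mathrm{IAE}_n(a,h),\qquad R_n=\inf_{a,h}M_n(a,h),\qquad R_n^0=\inf_hM_n(0,h).$$

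The random part of the error will be measured by

$$v_n(h)=\frac1h\int\psi_n(F[x,x+h])\,dx\le1,\qquad \psi_n(p)=\min\{p,\sqrt{p/n}\}.$$

If $f$ is bounded and vanishes outside an interval of length $\ell$, the definition and the Schwarz inequality give

$$\min\{1,(nh\sup f)^{-1/2}\}\le v_n(h)\le\{(\ell+h)/(nh)\}^{1/2}.\tag{2.1}$$

A change of scale replaces $(a,h)$ by $(a/h,1)$ and preserves $M_n$, $b$ and $v_n$. We may therefore take $h=1$ in several proofs.

We shall use three elementary facts. First, $T=T_{a,h}$ is a contraction of $L^1$, so

$$\|u-T^ku\|\le k\|u-Tu\|.\tag{2.2}$$

Second, convolution preserves symmetric unimodality, and the convolution powers of $K$ satisfy

$$K^{*k}(y)\le C\min\{k^{-1/2},k|y|^{-3}\}.\tag{2.3}$$

The first bound follows by Fourier inversion from $\varphi_K\in L^2$ and $|\varphi_K(t)|\le e^{-c\min(t^2,1)}$. The second follows from $k\ge K^{*k}(y)\int_{-|y|}^{|y|}x^2dx$. In particular, the total variation of $K^{*k}$ is at most $Ck^{-1/2}$.

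Third, if $h\le h'\le(1+\delta)h$ and $|a'-a|\le\delta h$, then

$$\|K_{h'}(\cdot+a')-K_h(\cdot+a)\|\le2(1+K(0))\delta.\tag{2.4}$$

This holds because $K_{h'}\ge(h/h')K_h$ and $K_h$ has total variation $2K(0)/h$.

The first lemma is a uniform version of the usual division of the error into bias and variation [3].

**LEMMA 2.1.** *For every density $f$, all $a\in\mathbf R$, $h,s>0$ and $m\le n$,*

$$v_n(sh)\le2(1+s^{-1/2})v_n(h),\qquad v_n(h)\le v_m(h)\le(n/m)^{1/2}v_n(h),\tag{2.5}$$

$$c\{b(a,h)+v_n(h)\}\le M_n(a,h)\le C\{b(a,h)+v_n(h)\}.\tag{2.6}$$

**PROOF.** For an integer $k\ge1$, subadditivity of $\psi_n$ gives $v_n(kh)\le v_n(h)$. Concavity and $k\psi_n(p/k)\le\sqrt k\,\psi_n(p)$ give $v_n(h/k)\le\sqrt k\,v_n(h)$. Also $hv_n(h)$ is nondecreasing. Taking $k=\lceil s\rceil$ for $s\ge1$ and $k=\lfloor1/s\rfloor$ for $s<1$ proves the first part of (2.5). The second is immediate.

Now let $h=1$. Divide the line into unit cells $I_i$ with probabilities $p_i$. After centering, the contribution to $f_{n,1}$ of the observations in $I_i$ has expected norm at most $2p_i$. By its pointwise variance, this expected norm is also at most

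$$\sqrt{p_i/n}\int\sup_{y\in I_i}K(x-y)\,dx\le(1+K(0))\sqrt{p_i/n}.$$

Summing over $i$ and averaging over the position of the grid gives the upper bound in (2.6).

Jensen's inequality gives $M_n\ge b$, so it remains to prove $M_n\ge cv_n(1)$. Fix $0<\eta<\rho$ with $K(\eta)>K(\rho)$.

Suppose first that some interval of length $2\rho$ has probability greater than $1/2$. By (2.3), $T^kf$ gives it mass at most $1/4$ for some $k$ depending only on $K$. Then (2.2) gives $b\ge1/(4k)\ge cv_n(1)$.

Otherwise take an independent sample $X_j'$, with estimator $\tilde f_{n,1}$. Let $S$ count the $j$ for which $|X_j-x|\le\eta$ and $|X_j'-x|>\rho$. It is binomial with mean $\lambda\ge nF[x-\eta,x+\eta]/2$. Hölder's inequality gives

$$E\sqrt S\ge(ES)^{3/2}(ES^2)^{-1/2}\ge\lambda(1+\lambda)^{-1/2}.$$

The variables $K(x-X_j)-K(x-X_j')$ are independent and symmetric. Hence, by Khintchine's inequality,

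$$E|f_{n,1}(x)-\tilde f_{n,1}(x)|\ge\frac cnE\sqrt S\ge c\,\psi_n(F[x-\eta,x+\eta]).$$

The integral of the left side is at most $2M_n(a,1)$. That of the right side is at least $cv_n(1)$, by (2.5). ∎

The next lemma is the main step. For $a=0$ it amounts to a strong converse inequality of the kind studied by Ditzian and Ivanov [7]. The device of iterating a convolution until it halves the norm also appears in Nayar and Tkocz [10]. What we need in addition is the dependence on $a$.

**LEMMA 2.2.** *For every density $f$, all $a\in\mathbf R$, $h,s>0$ and $r\ge b(a,h)$,*

$$B(sh)\le Cr\left[1+s^2\log\left(2+\min\{|a|/h,\ r^{-1/2}\}\right)\right],\tag{2.7}$$

$$B(sh)\le C\{b(a,h)+s^2B(h)\}.\tag{2.8}$$

**PROOF.** Take $h=1$ and $T=T_{a,1}$. Fix a real even Schwartz function $V$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $V_\lambda=\lambda^{-1}V(\cdot/\lambda)$ and $w_j=V_{2^j}*f$ for $j\ge0$.

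The function $u=f-w_j$ satisfies $V_{2^{j+1}}*u=0$. The bound on the total variation of $K^{*k}$ therefore gives

$$\|T^ku\|\le\|K^{*k}-V_{2^{j+1}}*K^{*k}\|\,\|u\|\le C2^jk^{-1/2}\|u\|.$$

The right side is at most $\|u\|/2$ for some $k\le C4^j$. Since $\|u-Tu\|\le(1+\|V\|)r$, (2.2) yields

$$\|f-w_j\|\le C4^jr.\tag{2.9}$$

Bernstein's inequality states that $\|u'\|\le\tau\|u\|$ if the Fourier transform of $u$ vanishes outside $[-\tau,\tau]$. Together with (2.9) it gives $\|w_j''-w_{j+1}''\|\le Cr$. Hence, for every $J\ge0$,

$$\|w_0''\|\le CJr+\|w_J''\|.\tag{2.10}$$

We bound the last term in two ways. First, $\|w_J''\|\le C4^{-J}$, which is at most $Cr$ if $2^J\ge r^{-1/2}$.

Second, put $z=w_J$ and $\sigma=(1+a^2)/2$. By Taylor's formula and Bernstein's inequality,

$$\|az'+\sigma z''\|\le\|Tz-z\|+\tfrac16E|a+Y|^3\,\|z'''\|\le Cr+C(1+|a|)2^{-J}\sigma\|z''\|.$$

Since $\int z''\operatorname{sgn}z'=\int(|z'|)'=0$, we have $|a|\,\|z'\|\le\|az'+\sigma z''\|$. Therefore

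$$\sigma\|z''\|\le2\|az'+\sigma z''\|.$$

The last two displays give $\|z''\|\le Cr$ as soon as $2^J\ge C_0(1+|a|)$, where $C_0$ depends only on $K$.

Take in (2.10) the first $J$ that meets either condition. Then

$$\|w_0''\|\le Cr\log(2+\min\{|a|,r^{-1/2}\}).\tag{2.11}$$

Finally, $B(s)\le2\|f-w_0\|+\frac12s^2\|w_0''\|$, so (2.9) and (2.11) prove (2.7).

The function $w_0$ does not depend on $a$. We may thus use (2.9) with $r=b(a,1)$, and (2.11) with shift $0$ and $r=B(1)$. This proves (2.8). ∎

A density that is almost unchanged by a large shift must be widely spread, and this makes the random error large. The next lemma quantifies that cost.

**LEMMA 2.3.** *For every density $f$ and all $a,h,n$, the number $r=b(a,h)+v_n(h)$ satisfies*

$$r\ge cn^{-2/5},\qquad \min\{|a|/h,\ r^{-1/2}\}\le Cnr^3.\tag{2.12}$$

**PROOF.** We may assume $h=1$ and $r\le1/4$. Put $m=\lfloor1/(4r)\rfloor\ge1/(8r)$ and

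$$\bar f=\frac1m\sum_{k=m}^{2m-1}T_{a,1}^kf=f*\frac1m\sum_{k=m}^{2m-1}K^{*k}(\cdot+ka).$$

By (2.2), $\|f-\bar f\|\le1/2$. By (2.3), all the powers $K^{*k}$ in this sum are bounded by $\Phi(y)=C\min\{m^{-1/2},m|y|^{-3}\}$, and $\|\Phi\|\le C$. Unimodality gives $\sum_{k\in\mathbf Z}\Phi(x+ka)\le\Phi(0)+\|\Phi\|/|a|$ for $a\ne0$. Hence $U=\sup\bar f$ satisfies

$$U\le Cm^{-1/2},\qquad U\min\{|a|,\sqrt m\}\le C/m.\tag{2.13}$$

Let $q(x)$ be the smaller of $\int_x^{x+1}f$ and $\int_x^{x+1}\bar f$. Then $q\le U$ and $\int q\ge1/2$, so

$$\tfrac14\ge r\ge\int\psi_n(q)\ge\tfrac12\min\{1,(nU)^{-1/2}\}.$$

It follows that $U\ge1/(4nr^2)$. Substitution in (2.13) gives both assertions. ∎

The minimizers in (1.1) are random, so we must compare $\mathrm{IAE}_n$ with its mean at all $(a,h)$ simultaneously. For a nonrandom window width, stability of the absolute error is due to Devroye [2].

**LEMMA 2.4.** *Let $\Delta_n=\sup_{a,h}|\mathrm{IAE}_n(a,h)-M_n(a,h)|$. For every density $f$ and $n\ge2$,*

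$$P\{\Delta_n>C\sqrt{(\log n)/n}\}\le C/n,\qquad E\Delta_n\le C\sqrt{(\log n)/n}.$$

**PROOF.** Put

$$W(a,h)=1-\tfrac12\mathrm{IAE}_n(a,h)=\int\min\{f_{n,h}(x+a),f(x)\}dx,$$

$$\omega(y,h)=\int\min\{K(z),hf(y+hz)\}dz\le1.$$

Then $W(a,h)\le\sum_j\omega(X_j-a,h)$. The Schwarz inequality gives

$$\omega(y,h)^2\le\|\sqrt K\|\int_{K>0}\min\{K(z),hf(y+hz)\}^2K(z)^{-1/2}dz,$$

and $\|\sqrt K\|<\infty$ because $K$ has finite variance.

Let $\nu$ be the measure $h^{-2}dy\,dh$ on $\mathbf R\times(0,\infty)$. Substitute $x=y+hz$ and use $\int_0^\infty\min\{K(z)/h,f(x)\}^2dh=2K(z)f(x)$. This gives $\int\omega^2d\nu\le2\|\sqrt K\|^2$. Consequently the function

$$q(a,h)=P\{\omega(X_1-a,h)>n^{-2}\}$$

satisfies $\int q\,d\nu\le Cn^4$.

Put $Z=W-EW$ and $t=4\sqrt{(\log n)/n}\ge2/n$. We may assume $t<1$. Changing one observation changes $W$ by at most $1/n$.

If $Z>t$, then $\omega(X_j-a,h)>n^{-2}$ for some $j$. Conditioning on $X_j$ changes the mean of $W$ by at most $1/n\le t/2$. The bounded difference inequality ([5], Chapter 2), applied to the other observations, therefore gives

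$$P(Z>t)\le nq\,e^{-nt^2/2}.$$

The event $Z<-t$ is possible only if $2/n<EW\le n(n^{-2}+q)$, and then $n^2q>1$. The same inequality thus gives $P(Z<-t)\le n^2q\,e^{-2nt^2}$. Hence

$$E\,\nu\{|Z|>t\}\le Cn^6e^{-nt^2/2}=Cn^{-2}.$$

If $|Z(a,h)|>2t$ at one point, then by (2.4) $|Z|>t$ on the rectangle $|a'-a|\le\delta h$, $h\le h'\le(1+\delta)h$, where $\delta=t/(2+2K(0))$. This rectangle has $\nu$-measure at least $\delta^2$. Markov's inequality gives $P(\sup|Z|>2t)\le Cn^{-2}t^{-2}\le C/n$. The bound on $E\Delta_n$ follows because $\Delta_n\le2$. ∎

Lemmas 2.1 and 2.3 give $R_n\ge cn^{-2/5}$. Thus, outside an event of probability $C/n$, the ratio $\mathrm{IAE}_n/M_n$ is $1+o(1)$ uniformly in $a$, $h$ and $f$. Since also $R_n/R_n^0\ge cn^{-2/5}$, we obtain

$$e_n(f)=(1+o(1))\,R_n/R_n^0\quad\text{uniformly over all densities }f.\tag{2.14}$$

**THEOREM 2.1.** *There is an $n_0$, depending only on $K$, such that for $n\ge n_0$ and every density $f$,*

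$$e_n^*(f)\ge c,\qquad e_n(f)\ge c\{\log(2+nR_n^3)\}^{-1/5}.\tag{2.15}$$

*In particular, $e_n(f)\ge c(\log n)^{-1/5}$.*

**PROOF.** Fix $(a,h)$ and put $r=b(a,h)+v_n(h)$ and $L=\log(2+nr^3)$. By (2.5), (2.6), (2.7) and (2.12),

$$R_n^0\le M_n(0,sh)\le Cr(1+s^2L+s^{-1/2})\quad\text{for all }s>0.$$

The choice $s=L^{-2/5}$ gives $R_n^0\le CrL^{1/5}$. Since $r\le CM_n(a,h)$, taking the infimum over $(a,h)$ gives

$$R_n^0\le CR_n\{\log(2+nR_n^3)\}^{1/5}.$$

With (2.14), this proves the bound on $e_n(f)$.

Using (2.8) in place of (2.7), we find

$$R_n^0\le C\{(1+s^{-1/2})M_n(a,h)+s^2M_n(0,h)\}.$$

If $M_n(0,h)\le2R_n^0$, a sufficiently small constant $s$ gives $M_n(a,h)\ge cR_n^0$ for every $a$.

For large $n$, with probability at least $1/2$, we have $2/3\le\mathrm{IAE}_n/M_n\le4/3$ at all $(a,h)$. On this event $\mathrm{IAE}_n(0,h_n^*)\le\frac43R_n^0$ and $M_n(0,h_n^*)\le2R_n^0$. The ratio defining $e_n^*(f)$ is then at least $c$. ∎

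**EXAMPLE 1.** Let $f$ have compact support and finite total variation $\mathrm{TV}(f)$. Then $B(h)\le h\,\mathrm{TV}(f)$. Taking $h=n^{-1/3}$ in (2.1) and (2.6) shows that $nR_n^3$ is bounded, so $\liminf_n e_n(f)>0$. The bound depends only on $K$, $\mathrm{TV}(f)$ and the length of an interval containing the support.

With no assumption on $f$, the gain is still bounded for infinitely many sample sizes.

**THEOREM 2.2.** *For every density $f$, $\ \limsup_{n\to\infty}e_n(f)\ge c$.*

**PROOF.** Choose nonrandom $(\alpha_n,h_n)$ with $M_n(\alpha_n,h_n)\le2R_n$, and put $r_n=b(\alpha_n,h_n)+v_n(h_n)$. By Lemma 2.1,

$$cR_n\le r_n\le CR_n,\qquad r_n\le Cr_{n+1},\qquad R_n^0\le C\{B(h_n)+r_n\}.$$

By (2.14), it suffices to find $A$, depending only on $K$, such that $B(h_n)\le Ar_n$ infinitely often.

We have $r_n\to0$, because $B(h)\to0$ as $h\to0$ and $v_n(h)\to0$ for fixed $h$. Choose $t_0>0$ with $|\varphi_f|\ge1/2$ on $[-t_0,t_0]$. On this interval,

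$$|1-e^{-i\alpha_nt}\varphi_K(h_nt)|\le2r_n.$$

Hence $|\varphi_K(h_nt_0)|\to1$ and $\sup_{|t|\le t_0}|1-e^{-i\alpha_nt}|\le2r_n+h_n^2t_0^2/2$. It follows that

$$h_n\to0,\qquad \alpha_n=O(r_n+h_n^2).\tag{2.16}$$

Suppose that $B(h_n)>Ar_n$ for all $n\ge n_1$, where $A\ge1$. Put $Q(h)=B(h)/h^2$. By (2.8),

$$Q(h)\le C_1\{r_n/h^2+Q(h_n)\}\quad\text{for all }h>0.\tag{2.17}$$

Since $r_n\le Cr_{n+1}\le CB(h_{n+1})$, this gives $Q(h_{n+1})\le C_2Q(h_n)$ for $n\ge n_1$. Here $C_1,C_2\ge1$ depend only on $K$, and not on $A$.

Set $\delta=1/(4C_1C_2)$ and require $A\ge\delta^{-2}$. Then (2.17) also gives $Q(h)\le2C_1Q(h_n)$ whenever $h\ge\delta h_n$ and $n\ge n_1$.

Let $n_{j+1}$ be the first $n>n_j$ with $h_n<\delta h_{n_j}$. The preceding two estimates yield

$$Q(h_{n_{j+1}})\le C_2Q(h_{n_{j+1}-1})\le2C_1C_2\,Q(h_{n_j}).$$

Thus $B(h)/h=hQ(h)$ is at least halved at each step of this subsequence. Along it $r_n/h_n\to0$, and hence $\alpha_n/h_n\to0$ by (2.16).

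Now (2.7) with $s=1$ gives $B(h_{n_j})\le C_3r_{n_j}$ for large $j$, where $C_3$ depends only on $K$. For $A=\max\{\delta^{-2},C_3\}$ this is a contradiction. ∎

## 3. Exact Order of the Smallest Relative Efficiency $e_n(f)$

The densities of this section contain a row of equally spaced normal bumps with variances $1,2,\ldots,N$. Smoothing turns each bump into nearly the shape of the next, and a shift moves it into the next position. The total bias of the row is then bounded. Without the shift, the $k$th bump contributes a bias of order $1/k$. The same harmonic sum underlies the failure of maximal $\ell^1$-regularity for power-bounded operators; see Kalton and Portal [9].

Let $\gamma_k$ be the $N(0,k)$ density, and define

$$G(x)=\sum_{l\in\mathbf Z}\sum_{k=1}^N\gamma_k(x+kN+lN^2).$$

This function has period $N^2$. We write $\|\cdot\|_*$ for the $L^1$ norm over one period.

**LEMMA 3.1.** *For all sufficiently large $N$ and all $0<s\le1$,*

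$$\sup G+\sup|G'|\le C,\qquad\|G-T_{N,1}G\|_*\le C,\qquad\|G-T_{0,s}G\|_*\ge cs^2\log N.$$

**PROOF.** Exactly one bump is centered at each multiple of $N$. For $k\le N$, the function $\gamma_k$ and its first two derivatives are bounded in absolute value by $Ce^{-y^2/(4N)}$. This proves the first assertion.

The densities $K$ and $\gamma_1$ have the same first two moments. Taylor's formula therefore gives

$$\|K*\gamma_k-\gamma_{k+1}\|\le C\|\gamma_k'''\|\le Ck^{-3/2}.$$

Apart from these errors the sum over $k$ in $G-T_{N,1}G$ telescopes. Hence $\|G-T_{N,1}G\|_*\le2+C\sum_kk^{-3/2}\le C$.

Similarly $\|G'''\|_*\le C$. To bound $\|G''\|_*$ from below, split each $\gamma_k''$ at distance $N/2$ from its center. The inner parts do not overlap, so

$$\|G''\|_*\ge\sum_{k=1}^N\left(\frac{\|\gamma_1''\|}{k}-2\int_{|y|>N/2}|\gamma_k''|\right)\ge c\log N-C.$$

The last assertion now follows from $\|G-T_{0,s}G\|_*\ge\frac12s^2\|G''\|_*-Cs^3\|G'''\|_*$. ∎

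**PROPOSITION 3.1.** *Let $f_0$ be a Lipschitz density on $\mathbf R$ that vanishes outside $[0,1]$. Let $N=N_n\to\infty$ be integers with $N\le n^{1/16}$. Put*

$$r=(N^2/n)^{1/3},\qquad h=r/N^2,\qquad\varepsilon=rN^2,$$

*and let $g_n$ be the density proportional to $f_0(x)\{1+\varepsilon G(x/h)\}$. Then, for large $n$,*

$$R_n(g_n)\le Cr,\qquad R_n^0(g_n)\ge c(\sup f_0)^{-1/2}\,r(\log N)^{1/5}.$$

**PROOF.** Note that $\varepsilon\to0$ and $(nh)^{-1/2}=r$. Put $H(x)=1+\varepsilon G(x/h)$. For large $n$ we have $1\le H\le2$, and the normalizing constant $\int f_0H$ lies in $[1,1+C\varepsilon]$.

If $u$ has period $N^2$, then $u(\cdot/h)$ has period $r$. The Riemann sums $r\sum_lf_0(x+lr)$ tend to $1$ uniformly in $x$. Hence, uniformly in $u$,

$$\varepsilon\int f_0(x)|u(x/h)|\,dx=(1+o(1))\,r\|u\|_*.\tag{3.1}$$

For $|a|\le Nh$ and $h'\le h$ we also have

$$\|T_{a,h'}(f_0H)-f_0T_{a,h'}H\|\le2\|f_0'\|(|a|+h')=o(r).\tag{3.2}$$

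Put $s=(\log N)^{-2/5}$. By Lemma 3.1, (3.1) and (3.2), the biases at $g_n$ satisfy

$$b(Nh,h)\le Cr,\qquad B(sh)\ge cr(\log N)^{1/5}.$$

By (2.1), $v_n(h)\le2r$. Thus $R_n(g_n)\le M_n(Nh,h)\le Cr$.

Now consider any window width $h'$ with no shift. If $h'\ge sh$, then (2.8) with $a=0$ gives $B(sh)\le CB(h')$. If $h'<sh$, then (2.1) gives, for large $n$,

$$v_n(h')\ge(2nsh\sup f_0)^{-1/2}=(2\sup f_0)^{-1/2}\,r(\log N)^{1/5}.$$

Since $\sup f_0\ge1$, (2.6) gives the required lower bound on $M_n(0,h')$ in both cases. ∎

For $0<\beta\le1$ and $\Lambda>4$, let $\mathcal F(\beta,\Lambda)$ be the set of densities on $\mathbf R$ that vanish outside $[0,1]$ and satisfy $|f(x)-f(y)|\le\Lambda|x-y|^\beta$. By the Arzelà–Ascoli theorem it is a compact metric space under the $L^1$ distance. We now come to the main result.

**THEOREM 3.1.** (i) *For large $n$, with the infimum taken over all densities,*

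$$c(\log n)^{-1/5}\le\inf_fe_n(f)\le C(\log n)^{-1/5}.$$

(ii) *If $0<\beta<1$ and $\Lambda>4$, the same holds for the infimum over $\mathcal F(\beta,\Lambda)$, with an upper constant that also depends on $\beta$ and $\Lambda$. Moreover, all $f$ in a dense $G_\delta$ subset of $\mathcal F(\beta,\Lambda)$ satisfy*

$$0<\liminf_{n\to\infty}(\log n)^{1/5}e_n(f)<\infty.\tag{3.3}$$

(iii) *For $\Lambda>4$, the infimum of $e_n(f)$ over $\mathcal F(1,\Lambda)$ is bounded away from $0$ for large $n$.*

**PROOF.** All the lower bounds follow from Theorem 2.1 and Example 1. It remains to prove the upper bounds in (ii), which imply the one in (i).

Let $\mathcal D$ consist of the Lipschitz members of $\mathcal F(\beta,\Lambda)$ whose Hölder constant is strictly less than $\Lambda$. This set is dense. Indeed, mixing any member with a small amount of the isosceles triangular density on $[0,1]$, whose Hölder constant is at most $4$, makes the constant less than $\Lambda$. We may then contract the support slightly towards $1/2$ and convolve with a narrow smooth density.

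Take $f_0\in\mathcal D$ and $N=\lfloor n^{(1-\beta)/16}\rfloor$ in Proposition 3.1. By Lemma 3.1, the supremum and the Hölder constant of $\varepsilon G(\cdot/h)$ are both at most

$$C\varepsilon h^{-\beta}=Cr^{1-\beta}N^{2+2\beta}\le CN^4n^{-(1-\beta)/3}\to0.$$

Therefore $g_n\to f_0$, and $g_n\in\mathcal F(\beta,\Lambda)$ for large $n$. Since $\sup f_0\le\Lambda$, there is a constant $C'$, depending only on $K,\beta,\Lambda$, such that for large $n$ the density $g_n$ belongs to

$$\mathcal U_n=\{f\in\mathcal F(\beta,\Lambda):R_n(f)<C'(\log n)^{-1/5}R_n^0(f)\}.$$

With (2.14), this bounds the infimum of $e_n(f)$.

Observations from $f$ and $g$ can be coupled to differ with probability $\|f-g\|/2$. So $M_n(a,h)$ changes by at most $2\|f-g\|$ when $f$ is replaced by $g$. Thus $R_n$ and $R_n^0$ are continuous, and $\mathcal U_n$ is open.

We have shown that $\bigcup_{n\ge m}\mathcal U_n$ is dense for every $m$. By Baire's theorem the intersection of these unions is a dense $G_\delta$ set. Its members satisfy (3.3), by (2.14) and Theorem 2.1. ∎

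By Theorem 2.2, the lower limit in (3.3) cannot be replaced by a limit.

**EXAMPLE 2.** Theorem 2.1 excludes an unbounded gain whenever $R_n=O(n^{-1/3})$. This threshold is exact. Given any $\lambda_n\to\infty$, let $N$ grow sufficiently slowly in Proposition 3.1. Then $R_n(g_n)\le\lambda_nn^{-1/3}$ for large $n$, while $e_n(g_n)\to0$.

## 4. Estimation of the Location Shift and the Window Width

The gain in Section 3 comes from the bias, and it can be recovered from the sample. We follow the sample splitting method of Devroye and Lugosi [4], which rests on Yatracos' minimum distance rule.

Given densities $u_1,\ldots,u_k$ and an empirical measure $\mu$, let $\mathcal A$ be the class of sets $\{u_i>u_j\}$. The rule selects a candidate $\hat u$ that minimizes $\max_{A\in\mathcal A}|\int_Au_i-\mu(A)|$. It satisfies ([5], Chapter 6)

$$\|\hat u-f\|\le3\min_i\|u_i-f\|+4\max_{A\in\mathcal A}|F(A)-\mu(A)|.\tag{4.1}$$

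Let $n\ge4$, $m=\lfloor n/2\rfloor$ and $D=\min_{2\le j\le m}|X_j-X_1|$. Our candidates are the densities $f_{m,h}(\cdot+a)$ with

$$a=X_j-X_1+\frac{iD}n,\qquad h=\frac{lD}n,$$

where $i,j,l$ are integers satisfying $|i|\le2n^4$, $2\le j\le m$ and $1\le l\le n^3$. Let $(\hat a_n,\hat h_n)$ be the pair selected when $\mu$ is the empirical measure of $X_{m+1},\ldots,X_n$.

**THEOREM 4.1.** *For every density $f$ and $n\ge4$,*

$$E\,\mathrm{IAE}_n(\hat a_n,\hat h_n)\le CR_n.$$

*Consequently every density satisfying* (3.3) *has*

$$\liminf_{n\to\infty}\ (\log n)^{1/5}\,\frac{E\,\mathrm{IAE}_n(\hat a_n,\hat h_n)}{E\inf_h\mathrm{IAE}_n(0,h)}<\infty.$$

**PROOF.** Fix a nonrandom pair $(a,h)$, and write $b=b(a,h)$ and $v=v_m(h)$. Let $X'$ have density $f$, and let $X'$, $Y$ and the sample be independent.

Consider a grid of cells of length $h$, with probabilities $p_i$. The chance that the cell of $X'$ contains none of $X_2,\ldots,X_m$ is

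$$\sum_ip_i(1-p_i)^{m-1}\le\sum_i\min\{p_i,1/m\}\le\sum_i\psi_m(p_i).$$

Averaging over the position of the grid gives $P\{\min_{2\le j\le m}|X_j-X'|>h\}\le v$. In particular, $P(D>h)\le v$.

The variable $X'-a+hY$ has density $T_{a,h}f\le K(0)/h$. Substituting it for $X_1$ changes any probability by at most $b$. Since $P(|Y|>n)\le n^{-2}$, we obtain

$$P(D<h/n^2)\le b+2K(0)/n,$$

$$P\Big\{\min_{2\le j\le m}|X_j-X_1-a|>(n+1)h\Big\}\le b+v+n^{-2}.$$

So, outside an event of probability $C(b+v+1/n)$, we have $D\le h\le n^2D$ and $|X_j-X_1-a|\le2n^3D$ for some $j$. There is then a candidate $(a',h')$ with $|a'-a|\le h/n$ and $h\le h'\le(1+1/n)h$. By (2.4), its error is at most $\mathrm{IAE}_m(a,h)+C/n$. On the exceptional event every candidate has error at most $2$.

There are at most $5n^8$ candidates. Conditionally on $X_1,\ldots,X_m$, Hoeffding's inequality and a union bound show that the last term of (4.1) has mean at most $C\sqrt{(\log n)/n}$. Lemma 2.1 now gives

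$$E\,\mathrm{IAE}_m(\hat a_n,\hat h_n)\le CM_n(a,h)+C\sqrt{(\log n)/n}.$$

Lemma 2.1 also gives $M_n\le CM_m$ at every pair. Hence

$$\mathrm{IAE}_n(\hat a_n,\hat h_n)\le C\,\mathrm{IAE}_m(\hat a_n,\hat h_n)+C\Delta_m+\Delta_n.$$

Take expectations, apply Lemma 2.4, and take the infimum over $(a,h)$. The remainder $\sqrt{(\log n)/n}$ is at most $CR_n$, because $R_n\ge cn^{-2/5}$. This proves the first assertion.

For large $n$, $E\inf_h\mathrm{IAE}_n(0,h)\ge R_n^0-E\Delta_n\ge R_n^0/2$. The second assertion therefore follows from (2.14) and (3.3). ∎
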